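\documentclass[12pt]{amsart}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\theoremstyle{definition}
\newtheorem*{rem}{Remark}

\newcommand\C{\mathbb C}
\newcommand\Q{\mathbb Q}
\newcommand\diag{\operatorname{diag}}
\newcommand\rank{\operatorname{rank}}
\newcommand\codim{\operatorname{codim}}
\newcommand\Flat{\operatorname{Flat}}
\newcommand\GL{\operatorname{GL}}
\newcommand\gl{\mathfrak{gl}}
\newcommand\hV{\widehat V}

\begin{document}

\title[Hidden States and Tree Identifiability]{The exact number of
hidden states for which tree topology is identifiable, with an
application to covarion models}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The general Markov model with $\lambda$ states at the internal nodes
of a binary tree and $\kappa$ states at its leaves is known to
determine the tree, for generic parameters, when $\lambda<\kappa^2$.

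We find the exact limit. With six or more taxa, tree topologies are
generically identifiable if and only if
$\lambda\le(\kappa-1)(\kappa^2-1)$, and beyond this bound
identifiability fails on an open set of stochastic parameters. With
five taxa the limit is given by a generic tensor rank. We also decide,
for every $\lambda$, which trees have the same phylogenetic variety,
and we show that covarion models with up to $(\kappa-1)^2$ rate classes
have generically identifiable trees on seven or more taxa.

The proofs use invariants attached to the vertices of a tree, which
express that a certain linear space of matrices contains one of rank
one.
\end{abstract}

\maketitle

\section{Introduction}

Many models of molecular evolution give a site more states than can be
read from a sequence. Besides its base, a site may have a rate class,
which is fixed in a mixture model and changes over the tree in a
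covarion model \cite{TS98,Gal01}.

Hidden states make a model more flexible, and a model that is too
flexible can produce the same distribution on two different trees. The
tree is then not \emph{identifiable}, and no amount of data will reveal
it. It is therefore natural to ask how many hidden states are too many.

\smallskip

Allman and Rhodes \cite{AR06} introduced a model suited to this
question, the \emph{$(\lambda,\kappa)$-state general Markov model}. It
has $\lambda$ states at each internal node, $\kappa$ states at each
leaf, and an arbitrary Markov matrix on each edge. They proved that
binary tree topologies are identifiable for generic parameters when
$\lambda<\kappa^2$, and deduced the same for covarion and mixture models
with fewer than $\kappa$ classes.

Later progress has concerned submodels. For mixtures of general Markov
models on one $n$-leaf tree, Rhodes and Sullivant \cite{RS12} allow any
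number of classes below $\kappa^{\lceil n/4\rceil-1}$, and Kagy and
Sullivant \cite{KS25} extend their method to other mixtures. These
arguments separate a distribution into $\kappa$-state components, which
do not exist once a site can change class. For covarion models, the
numerical parameters on a known tree are identified in \cite{AR09} with
up to $\kappa$ classes, but the tree itself only with fewer than
$\kappa$. For the full model we know of no improvement on the bound
$\lambda<\kappa^2$.

\medskip

In this paper we show that for every $n\ge6$ the tree topology is
generically identifiable if, and only if,
$$\lambda\le(\kappa-1)(\kappa^2-1).$$
The number of hidden states allowed thus rises from $15$ to $45$ for
DNA, and from $399$ to $7581$ for proteins. With one more state, an open
set of stochastic parameters on one tree gives distributions that also
arise on another. In contrast to the situation for mixtures, adding
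taxa beyond six does not help. For $n=5$ the exact condition is that
$\lambda$ be less than the generic rank of
$\kappa\times\kappa^2\times\kappa^2$ tensors, and for $n=4$ the bound of
\cite{AR06} is already optimal. These statements make up Theorem
\ref{thm:main}.

Much of a tree can still be recovered beyond the bound. For all $n$,
$\lambda$ and $\kappa$, we single out certain edges and vertices as
\emph{visible}, by a rule involving only the numbers of taxa they
separate. Theorem \ref{thm:class} shows that two trees have the same
phylogenetic variety exactly when their visible parts agree.

As an application, we show that on seven or more taxa the tree is
generically identifiable for the scaled covarion model with up to
$(\kappa-1)^2$ classes. This includes the four-class DNA model of
Galtier \cite{Gal01}, a case left open in \cite{AR06} and \cite{AR09}.

\medskip

The argument of \cite{AR06} uses the ranks of matrices obtained by
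flattening a distribution along edges (see also \cite{Eri05}). When
$\lambda\ge\kappa^2$, the matrix for an edge that cuts off two taxa is
too small to satisfy any rank condition. We therefore flatten at
vertices as well, obtaining three-way tensors, and ask whether their
slices span a space containing a matrix of rank one. The main work is
to show that this test rejects a vertex on every tree that lacks it,
right up to the point where the test becomes vacuous.

Several ingredients are borrowed. Vertex flattenings, and their relation
to secant varieties, come from \cite{AR08,DK09}. Rank-one matrices in
the span of the slices, and the role of the number $(p-1)(q-1)$ for
$p\times q$ slices, are familiar from the study of unbalanced tensors
\cite{CGG02,AOP09}. Varieties of different trees have also been compared
for tensor networks \cite{BBM15,GH26}, where the tensors at the vertices
are unrestricted and only edge ranks matter.

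\medskip

Section \ref{sec:model} fixes notation. Section \ref{sec:inv} gives the
invariants that separate trees, and Section \ref{sec:mimic} examines how
different trees can give the same distributions. The main results follow
in Section \ref{sec:main}, and covarion models are treated in Section
\ref{sec:cov}.

\section{The $(\lambda,\kappa)$-state model and its
flattenings}\label{sec:model}

Fix integers $\lambda\ge\kappa\ge2$ and a set $X$ of $n\ge4$ taxa. All
trees are trivalent, with leaves labeled by $X$. For $A\subseteq X$ let
$U_A=\bigotimes_{x\in A}\C^\kappa$, with $U_\emptyset=\C$. Its standard
basis vectors $e_p$ are indexed by the \emph{patterns} $p\in[\kappa]^A$,
and a \emph{coordinate subspace} is one spanned by some of them.

Root a tree $T$ at an internal vertex. \emph{Stochastic parameters} for
the model consist of a probability distribution on $[\lambda]$ at the
root, a $\lambda\times\lambda$ Markov matrix on each internal edge, and
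a $\lambda\times\kappa$ Markov matrix on each pendant edge. The
distribution of patterns at the leaves is polynomial in these. Allowing
complex entries, with rows still summing to 1, gives a map
$\phi_T:\C^L\to U_X$. The closure $V_T$ of its image is the
\emph{phylogenetic variety}.

It is often convenient to ignore row sums. Put an arbitrary complex
matrix on each edge, indexed by the states at its two ends. For each
pattern at the leaves, sum the product of the matrix entries over all
assignments of states to the internal vertices. The closure $\hV_T$ of
the set of tensors so obtained is an irreducible cone. It contains
$V_T$, since the root distribution can be absorbed into an adjacent
edge. Conversely, generic matrices can be normalized, starting at the
leaves, by dividing each row by its sum and moving that factor to the
edge above or to the root. Thus $\hV_T=\overline{\C V_T}$, and $V_T$
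consists of the points of $\hV_T$ whose entries sum to 1. In particular
$V_T$ does not depend on the root, and containments may be checked on
cones.

\medskip

We call $T$ \emph{generically identifiable} if, for all $\theta$ outside
a proper subvariety of $\C^L$, the tensor $\phi_T(\theta)$ arises from
no parameters on any other tree. This holds if
$V_T\not\subseteq V_{T'}$ for all $T'\ne T$. It fails if $V_T=V_{T'}$
for some $T'\ne T$, because the image of $\phi_{T'}$ contains a dense
open subset of $V_{T'}$.

For a failure in the statistical sense, say that $T'$ \emph{mimics} $T$
if there is a non-empty Euclidean open set of stochastic parameters on
$T$, each giving a distribution that also arises from stochastic
parameters on $T'$. By Bayes' rule, the locations of the roots are
irrelevant here. Such an open set is Zariski dense in $\C^L$. So if
$T'\neq T$ mimics $T$, then $V_T\subseteq V_{T'}$ and $T$ is not
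generically identifiable.

\medskip

Each edge of $T$ induces a \emph{split} $A|B$ of $X$, whose two sides
are \emph{clades} of $T$. A clade with two leaves is a \emph{cherry}.
Each internal vertex induces a \emph{tripartition} $A|B|C$. We use the
words split and tripartition also for arbitrary partitions of $X$ into
two or three non-empty blocks.

For a split $A|B$, let $\Flat_{A|B}(P)$ denote $P\in U_X$ viewed as a
matrix in $U_A\otimes U_B$. For a tripartition, let $\sigma(A|B|C)$ be
the closure of the set of tensors
\begin{equation}\label{eq:sum}
\sum_{s=1}^\lambda u_s\otimes v_s\otimes w_s,\qquad
u_s\in U_A,\ v_s\in U_B,\ w_s\in U_C.
\end{equation}
Counting parameters gives
\begin{equation}\label{eq:dim}
\dim\sigma(A|B|C)\le
\lambda\bigl(\kappa^{|A|}+\kappa^{|B|}+\kappa^{|C|}-2\bigr).
\end{equation}
The least $\lambda$ for which $\sigma(A|B|C)=U_X$ is the \emph{generic
rank} $g(\kappa^{|A|},\kappa^{|B|},\kappa^{|C|})$.

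A set $A$ of taxa is \emph{small} if $\kappa^{|A|}\le\lambda$, so that
one hidden state can record an entire pattern on $A$. Otherwise it is
\emph{large}.

\begin{lem}\label{lem:free}
Let $A|B|C$ be a tripartition of $T$. Then
$\hV_T\subseteq\sigma(A|B|C)$. Moreover, $\hV_T$ contains every tensor
\eqref{eq:sum} in which each of the three lists $(u_s)$, $(v_s)$,
$(w_s)$ lies in a coordinate subspace of dimension at most $\lambda$. In
particular, $\hV_T=\sigma(A|B|C)$ if $A$, $B$, $C$ are all small.
\end{lem}

\begin{proof}
Summing last over the state $s$ at the vertex gives an expression
\eqref{eq:sum}, in which the $u_s$ depend only on the matrices in the
branch leading to $A$, and similarly for $B$ and $C$. It remains to see
that the $u_s$ can be prescribed in a coordinate subspace $E$ of
dimension at most $\lambda$.

If $A$ is a single leaf, the $u_s$ are the rows of the pendant matrix.
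Otherwise choose a map $t\mapsto p(t)$ from $[\lambda]$ onto the
patterns spanning $E$. Put a matrix $M$ on the first edge of the branch,
and identity matrices on its other internal edges. On the pendant edge
to $x\in A$, let state $t$ produce the base $p(t)_x$ with probability 1.
Then $u_s=\sum_tM(s,t)e_{p(t)}$, which is arbitrary in $E$.
\end{proof}

Note that if the prescribed $u_s$ are probability vectors, all matrices
in this construction can be taken to be Markov.

\medskip

For disjoint non-empty $A,B\subset X$, let
$Y_{A|B}\subset U_A\otimes U_B$ be the variety of matrices of rank at
most one. Its codimension is
$$\delta(A,B)=(\kappa^{|A|}-1)(\kappa^{|B|}-1).$$
We call the following partitions of $X$, and no others, \emph{visible}:
\begin{enumerate}
\item a split with both sides large;
\item a tripartition $A|B|C$ with $C$ large and $\delta(A,B)\ge\lambda$;
\item a tripartition $A|B|C$ with all blocks small and
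$\sigma(A|B|C)\ne U_X$.
\end{enumerate}
If $A$ or $B$ is large, then $\delta(A,B)\ge\lambda$. Thus in (2) it
does not matter which large block is called $C$.

\section{Edge and vertex invariants for the $(\lambda,\kappa)$-state
model}\label{sec:inv}

We first show that visible splits are detected by ranks. For
$\lambda<\kappa^2$ this follows from \cite{AR06}, and for mixtures there
is a similar statement in \cite[Lemma 4.1]{RS12}. The exact generic
ranks for $\lambda=\kappa$ are found in \cite{CFS11,SFB21}, and the
second of these papers also obtains lower bounds from paths joining the
two sides.

\begin{lem}\label{lem:edge}
A visible split $A|B$ is a split of $T$ if, and only if,
$\rank\Flat_{A|B}(P)\le\lambda$ for all $P\in V_T$.
\end{lem}

\begin{proof}
For a split of $T$ the bound follows from Lemma \ref{lem:free}. Suppose
$A|B$ is not a split of $T$. The splits of a trivalent tree form a
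maximal compatible family \cite{SS03}, so $T$ has an edge each of whose
sides meets both $A$ and $B$. Hence there are two vertex-disjoint paths
from $A$ to $B$.

Define $h\ge1$ by $\kappa^h\le\lambda<\kappa^{h+1}$. Since
$|A|,|B|\ge h+1$, we can extend these to $h+1$ paths from $A$ to $B$
with distinct endpoints. No vertex lies on more than $h$ of them. So at
each internal vertex we may identify some of the states with the
assignments of a base to each path through that vertex. At an endpoint
of a path, the state is the base assigned to that path. At any other
leaf, state 1 represents the empty assignment.

Let the matrix on an edge have entry 1 when both states are assignments
and they agree on all paths using that edge, and entry 0 otherwise. The
resulting tensor in $\hV_T$ is the sum of the $e_p$ for which $p$ agrees
at the two ends of each path and is 1 at the other leaves. Its
flattening has rank $\kappa^{h+1}>\lambda$.
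\end{proof}

We turn to vertices. Say that a list of tensors \emph{avoids} a closed
cone $Y$ if no non-trivial linear combination of them lies in $Y$. Since
$0\in Y$, such a list is linearly independent. Avoiding $Y$ is a Zariski
open condition on the list, because the projective space of coefficients
is complete.

A tensor in $U_A\otimes U_B\otimes U_C$ has one \emph{slice} in
$U_A\otimes U_B$ for each pattern on $C$.

\begin{lem}\label{lem:slice}
If $P\in\sigma(A|B|C)$, then no list of $\lambda$ slices of $P$ avoids
$Y_{A|B}$.
\end{lem}

\begin{proof}
The conclusion is a closed condition, so we may assume $P$ has the form
\eqref{eq:sum}. All slices then lie in the span of the $\lambda$
matrices $u_s\otimes v_s$. Thus $\lambda$ slices are either dependent,
or have $u_1\otimes v_1\ne0$ in their span.
\end{proof}

Concretely, the $2\times2$ minors of a combination of $\lambda$ slices
are quadratic forms in the coefficients, and they have a non-trivial
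common zero. Their resultants are therefore phylogenetic invariants for
any tree with the tripartition $A|B|C$. The next two lemmas will show
that these invariants do not vanish on the wrong trees.

\begin{lem}\label{lem:span}
Let $E$, $F$ be vector spaces, $Z\subset E\otimes F$ a closed cone, and
suppose
$$\min(\dim E,\dim F)\le k\le\codim Z.$$
Then for generic $u_1,\dots,u_k\in E$ and $v_1,\dots,v_k\in F$, no
combination $\sum c_su_s\otimes v_s$ with all $c_s\ne0$ lies in $Z$.
\end{lem}

\begin{proof}
We may assume $\dim F\le k$. Fix $v_1,\dots,v_k$ spanning $F$. The
linear map $E^k\to E\otimes F$ given by $u\mapsto\sum u_s\otimes v_s$ is
onto, so the preimage $Z'$ of $Z$ is a cone of codimension at least $k$.
If the conclusion fails for $u$, we may scale so that $c_1=1$, and then
$$u=(u_1',\,c_2^{-1}u_2',\dots,c_k^{-1}u_k')
\quad\text{for some }u'\in Z'.$$
Such $u$ form a set of dimension at most $\dim Z'+k-1<\dim E^k$. The
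constructible set of pairs $(u,v)$ for which the conclusion fails is
therefore not dense.
\end{proof}

\begin{lem}\label{lem:avoid}
Let $\{A,B\}$ and $\{A',B'\}$ be different partitions of a set $K$ of
taxa, with $\delta(A,B)\ge\lambda$. Suppose each of $A$, $B$ is either
small or contained in one of $A'$, $B'$. Then there are coordinate
subspaces $E\subseteq U_{A'}$ and $F\subseteq U_{B'}$ of dimension at
most $\lambda$, and vectors $u_s\in E$, $v_s\in F$, such that
$u_1\otimes v_1,\dots,u_\lambda\otimes v_\lambda$ avoid $Y_{A|B}$.
\end{lem}

\begin{proof}
Write $Y=Y_{A|B}$, $A_1=A\cap A'$ and $B_1=B\cap A'$. We first show
that, after interchanging $A'$ with $B'$ or $A$ with $B$ if necessary,
$E$ and $F$ can be chosen so that
\begin{enumerate}
\item[(a)] $E$ contains a matrix of rank at least 2 in
$U_{A_1}\otimes U_{B_1}$, and
\item[(b)] $Y\cap(E\otimes F)$ has codimension at least $\lambda$ in
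$E\otimes F$.
\end{enumerate}

Suppose $A'$ and $B'$ are both small. Since the partitions differ, we
may assume $A'$ meets both $A$ and $B$. Then $E=U_{A'}$ and $F=U_{B'}$
satisfy (a), and (b) is the hypothesis $\delta(A,B)\ge\lambda$.

Suppose instead that $A'$ is large. If $A'\subseteq A$, then $A$ is
large, hence contained in $A'$, and the partitions coincide. The same
applies to $B$, so $A_1$ and $B_1$ are non-empty. Pick a leaf $x\in B'$,
say with $x\in A$. Then $A$ meets both $A'$ and $B'$, so it is small,
and
\begin{equation}\label{eq:half}
2\kappa^{|A_1|}\le\kappa^{|A|}\le\lambda.
\end{equation}

View the patterns on $A'$ as the cells of the grid
$[\kappa]^{A_1}\times[\kappa]^{B_1}$. As $2\le\lambda<\kappa^{|A'|}$,
there is a set $\Omega$ of $\lambda$ cells which contains two cells
$(i,j)$, $(i',j')$ with $i\ne i'$ and $j\ne j'$, but omits $(i,j')$. Let
$E$ be spanned by these $\lambda$ patterns, so that (a) holds. Let $F$
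be spanned by two patterns on $B'$ that differ only at $x$.

Consider a non-zero $\alpha\otimes\beta\in E\otimes F$, with
$\alpha\in U_A$ and $\beta\in U_B$. Let $\mathcal I$ be the set of
restrictions to $A_1$ of the patterns in the support of $\alpha$, and
define $\mathcal J$ in the same way from $B_1$ and $\beta$. Then
$\mathcal I\times\mathcal J\subseteq\Omega$. The inclusion is strict,
since $\Omega$ is not a product set. Thus $k=|\mathcal I|$ and
$l=|\mathcal J|$ satisfy $kl\le\lambda-1$.

For given $\mathcal I$ and $\mathcal J$, the vector $\alpha$ is confined
to $2k$ coordinates and $\beta$ to $l$ coordinates. So these tensors
$\alpha\otimes\beta$ form a set of dimension at most $2k+l-1$. If $l=1$,
this is at most $\lambda$ by \eqref{eq:half}. If $l\ge2$, then
$$2k+l-1=kl+1-(k-1)(l-2)\le\lambda.$$
Since $\dim E\otimes F=2\lambda$, this proves (b).

\smallskip

Now take $u_s\in E$ and $v_s\in F$ generic. It suffices to fix a
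non-empty $S\subseteq[\lambda]$, and to exclude combinations whose
non-zero coefficients are those indexed by $S$. If
$|S|\ge\min(\dim E,\dim F)$, this is done by (b) and Lemma
\ref{lem:span}.

Suppose $|S|<\min(\dim E,\dim F)$. The $v_s$ with $s\in S$ are
independent. So the combination, as a matrix in $U_{A'}\otimes U_{B'}$,
has as its column space the span of the $u_s$ with $s\in S$, a generic
$|S|$-dimensional subspace of $E$. On the other hand, any
$\alpha\otimes\beta\in Y$ is the Kronecker product of the matrices
$\alpha\in U_{A_1}\otimes U_{A\cap B'}$ and
$\beta\in U_{B_1}\otimes U_{B\cap B'}$. Its column space is thus a
\emph{product subspace} $E_1\otimes E_2$, with $E_1\subseteq U_{A_1}$
and $E_2\subseteq U_{B_1}$.

Product subspaces of a given dimension form a closed subset of the
Grassmannian. So if a generic $|S|$-dimensional subspace of $E$ were a
product, all of them would be. But an intersection of product subspaces
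is a product subspace, and since $|S|<\dim E$, every line in $E$ is an
intersection of $|S|$-dimensional subspaces of $E$. Every element of $E$
would then have rank at most one, contrary to (a).
\end{proof}

\begin{thm}\label{thm:vertex}
Let $A|B|C$ be a tripartition of $X$ with $C$ large and
$\delta(A,B)\ge\lambda$. Then $V_T\subseteq\sigma(A|B|C)$ if, and only
if, $A|B|C$ is a tripartition of $T$.
\end{thm}

\begin{proof}
One direction is in Lemma \ref{lem:free}. Suppose
$V_T\subseteq\sigma(A|B|C)$. On $V_T$, the flattening that separates any
one block from the other two has rank at most $\lambda$. The set
$K=A\cup B$ is large, since $\kappa^{|K|}>\delta(A,B)$. So by Lemma
\ref{lem:edge}, $K|C$ is a split of $T$, and each of $A$, $B$ is either
small or a clade of $T$.

Let $A'|B'|C$ be the tripartition of $T$ at the end of the edge $K|C$
nearer to $K$. A clade properly contained in $K$ lies in $A'$ or in
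$B'$. Hence if $\{A',B'\}\ne\{A,B\}$, Lemma \ref{lem:avoid} applies.
Take the $u_s$, $v_s$ it provides, and distinct standard basis vectors
$w_1,\dots,w_\lambda$ of $U_C$. By Lemma \ref{lem:free}, the tensor
$\sum u_s\otimes v_s\otimes w_s$ lies in $\hV_T$, and hence in
$\sigma(A|B|C)$. But its slices $u_s\otimes v_s$ avoid $Y_{A|B}$,
contradicting Lemma \ref{lem:slice}.
\end{proof}

\section{Distributions arising from more than one tree}\label{sec:mimic}

When $\lambda>\delta(A,B)$, every $\lambda$-dimensional subspace of
$U_A\otimes U_B$ contains a matrix of rank one, and the invariants above
say nothing. We now show that in this case the model itself loses the
information.

Let $K$ be the disjoint union of $A$ and $B$, and put
$$d=\kappa^{|A|}+\kappa^{|B|}-1=\kappa^{|K|}-\delta(A,B).$$
For $u\in U_A^\lambda$ and $v\in U_B^\lambda$, let $N(u,v)$ be the
$\lambda\times\kappa^{|K|}$ matrix with rows $u_s\otimes v_s$. For a
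$\lambda\times\lambda$ matrix $G$, define $\Psi(G,u,v)=G\,N(u,v)$.

\begin{lem}\label{lem:diff}
There are $u^0$, $v^0$, with each $u_s^0$ and $v_s^0$ a tensor product
of positive probability vectors, one for each leaf, such that the
differential of $\Psi$ at $(I,u^0,v^0)$ has rank
$\lambda\min(\kappa^{|K|},\,d+\lambda-1)$.
\end{lem}

\begin{proof}
Let all $u_s$, $v_s$ be non-zero, and let $W$ be the row space of
$N(u,v)$. The image of the differential at $(I,u,v)$ consists of the
matrices whose $s$th row lies in $W+\Theta_s$ for each $s$, where
$$\Theta_s=U_A\otimes v_s+u_s\otimes U_B.$$
The space $\Theta_s$ has dimension $d$ and contains $u_s\otimes v_s$, so
$$\dim(W+\Theta_s)\le\min(\kappa^{|K|},d+\lambda-1).$$

Now restrict the rows to be products of one vector for each leaf. Such
products span $U_K$, so for fixed $s$ the other $\lambda-1$ rows can be
chosen one at a time to give equality. Equality therefore holds, for all
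$s$ at once, for a generic choice of the factors. We may take the
factors positive, and scale each to have sum 1.
\end{proof}

If a tree is rooted at the midpoint of an internal edge, each internal
vertex $z$ has two clades $A_z$, $B_z$ directly below it. Call $z$
\emph{low} if $\delta(A_z,B_z)<\lambda$.

\begin{lem}\label{lem:mimic}
Root $T'$ at the midpoint of an internal edge $e$, and let
$z_1,\dots,z_k$ be low vertices, none below another. Form $T$ by
replacing the subtree rooted at each $z_i$ with any rooted binary tree
on the same leaves. Then $T'$ mimics $T$.
\end{lem}

\begin{proof}
On both trees, describe stochastic parameters by the joint distribution
$J$ of the states at the ends of $e$, and Markov matrices on the other
edges, directed away from $e$. Let $N_i$ be the Markov matrix giving the
distribution of patterns below $z_i$, conditional on the state at $z_i$.
Let $M_i$ be the matrix on the edge above $z_i$, which is $J$ or $J^T$
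if $z_i$ is an end of $e$. The distribution at the leaves depends on
$M_i$ and the subtree at $z_i$ only through the product $M_iN_i$.

Apply Lemma \ref{lem:diff} to the clades $A_{z_i}$, $B_{z_i}$ of $T'$.
Since $z_i$ is low, the differential of $\Psi$ at the real point
$(I,u^0,v^0)$ is onto. Define stochastic parameters $\theta^0$ on $T$ as
follows. In the subtree at $z_i$, put identity matrices on the internal
edges, and let the $s$th rows of the pendant matrices be the factors of
$u_s^0\otimes v_s^0$. Then $N_i=N(u^0,v^0)$, whatever the shape of the
subtree. Choose $J$ and all remaining matrices to be positive.

Let $\theta$ be stochastic parameters on $T$ near $\theta^0$. By the
implicit function theorem $N_i=G_iN(u,v)$, for real $(G_i,u,v)$ tending
to $(I,u^0,v^0)$ as $\theta\to\theta^0$. After moving scalars into the
columns of $G_i$, we may assume the $u_s$ and $v_s$ are positive
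probability vectors. Then $N_i$ and $N(u,v)$ both have row sums 1, and
hence so does $G_i$. Thus $M_iG_i$ has the same row sums as $M_i$, and
it is positive if $\theta$ is close enough to $\theta^0$.

The sets $A_{z_i}$ and $B_{z_i}$ are small, because $z_i$ is low. So by
the construction in Lemma \ref{lem:free}, $N(u,v)$ arises from Markov
matrices on the subtree of $T'$ at $z_i$. Use these, and replace each
$M_i$ by $M_iG_i$. (If $z_1$ and $z_2$ are the two ends of $e$, this
replaces $J$ by $G_1^TJG_2$.) We obtain stochastic parameters on $T'$
giving the same distribution as $\theta$. Finally, every neighborhood of
$\theta^0$ contains a non-empty open set of positive stochastic
parameters.
\end{proof}

When $\lambda$ is large relative to $n$, a tree may have a vertex with
three small blocks, to which Theorem \ref{thm:vertex} does not apply.
Here we compare varieties through their symmetries. The Lie algebra
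argument is of the kind used to show that gates acting on overlapping
registers are universal for quantum computation \cite{DiV95}.

\begin{lem}\label{lem:sym}
Let $\tau\ne\tau'$ be tripartitions of $X$ with all blocks small. If
$\sigma(\tau)=\sigma(\tau')$, then $\sigma(\tau)=U_X$.
\end{lem}

\begin{proof}
Let $\mathfrak g$ be the Lie algebra of the closed subgroup of
$\GL(U_X)$ preserving $\sigma(\tau)$. For $D\subseteq X$, regard
$\gl(U_D)$ as a subalgebra of $\gl(U_X)$ by tensoring with the identity,
and call $D$ \emph{free} if $\gl(U_D)\subseteq\mathfrak g$. The blocks
of $\tau$ and $\tau'$ are free, as are subsets of free sets.

We claim that if $D$, $D'$ are free and intersect, then $D\cup D'$ is
free. Fix $\gamma\in\gl(U_{D'\smallsetminus D})$. The set of
$\xi\in\gl(U_D)$ with $\xi\otimes\gamma\in\mathfrak g$ is an ideal of
$\gl(U_D)$, since $D$ is free and
$[\eta\otimes I,\xi\otimes\gamma]=[\eta,\xi]\otimes\gamma$. As $D'$ is
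free, this ideal contains $\gl(U_{D\cap D'})$, and so contains both the
identity and a non-scalar matrix. It is therefore all of $\gl(U_D)$,
which proves the claim.

Since $\tau'$ does not refine $\tau=A|B|C$, one of its blocks meets two
blocks of $\tau$, say $A$ and $B$. By the claim $K=A\cup B$ is free, so
$\sigma(\tau)$ is preserved by the connected group
$\GL(U_K)\times\GL(U_C)$. The matrices of full rank in $U_K\otimes U_C$
form a dense orbit of this group. One of them is a sum of at most
$\kappa^{|C|}\le\lambda$ standard basis vectors, and so lies in
$\sigma(\tau)$.
\end{proof}

\section{Sharp identifiability results for the general
$(\lambda,\kappa)$-state model}\label{sec:main}

We can now say which features of a tree its variety retains.

\begin{thm}\label{thm:class}
Let $\lambda\ge\kappa\ge2$, and let $T$, $T'$ be trees on $n\ge4$ taxa.
\begin{enumerate}
\item[(i)] $V_T=V_{T'}$ if, and only if, $T$ and $T'$ have the same
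visible splits and the same visible tripartitions.
\item[(ii)] Suppose $T'$ has a visible split, as is always the case when
$\lambda<\kappa^{\lceil n/3\rceil}$. Then the following are equivalent:
\begin{enumerate}
\item[(a)] $V_T\subseteq V_{T'}$;
\item[(b)] every visible split or tripartition of $T'$ is one of $T$;
\item[(c)] $T'$ mimics $T$.
\end{enumerate}
\end{enumerate}
\end{thm}

\begin{proof}
Every tree has a vertex whose three blocks each contain at most $n/2$
taxa. If one of these blocks is large, so is its complement. Thus a tree
with no visible split has a tripartition with three small blocks, which
forces $\lambda\ge\kappa^{\lceil n/3\rceil}$.

We begin with (ii). Let $e$ be an edge of $T'$ with a visible split.
Every tripartition of $T'$ has a block containing a side of $e$, hence a
large block. So (a) implies (b), by Lemmas \ref{lem:free} and
\ref{lem:edge} and Theorem \ref{thm:vertex}. We saw in Section
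\ref{sec:model} that (c) implies (a).

Assume (b). Then $T$ has an edge with the same split as $e$, and we root
both trees at the midpoints of these edges. Let $z$ be an internal
vertex of $T'$ that is not low. The block above $z$ is large, so the
tripartition at $z$ is visible, and belongs also to a vertex of $T$. The
clades directly below that vertex are again $A_z$ and $B_z$, since
neither of these sets contains a side of $e$. Descending from the root,
the two trees therefore branch identically until a leaf or a low vertex
of $T'$ is reached. Thus $T$ is obtained from $T'$ as in Lemma
\ref{lem:mimic}, and (c) holds.

For (i), each of the two conditions implies that $T$ and $T'$ have the
same visible splits, the first by Lemma \ref{lem:edge}. If there is at
least one such split, apply (ii) in both directions.

Suppose there is none. If a tripartition $A|B|C$ of either tree has $C$
large, then $A\cup B$ is small, so $\delta(A,B)<\lambda$ and the
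tripartition is not visible. Each tree also has tripartitions $\tau$
with three small blocks, and by Lemma \ref{lem:free} its cone equals
$\sigma(\tau)$ for every such $\tau$. By Lemma \ref{lem:sym}, there are
two possibilities for each tree. Either its cone is $U_X$ and it has no
visible tripartition, or it has exactly one visible tripartition $\tau$
and its cone is $\sigma(\tau)\ne U_X$. In the second case the cone
determines $\tau$, again by Lemma \ref{lem:sym}. This proves (i).
\end{proof}

Our main result follows.

\begin{thm}\label{thm:main}
Let $\lambda\ge\kappa\ge2$. Under the $(\lambda,\kappa)$-state general
Markov model, all trivalent trees on $n$ taxa are generically
identifiable if, and only if,
$$\lambda\le\begin{cases}
\kappa^2-1&\text{for }n=4,\\
g(\kappa,\kappa^2,\kappa^2)-1&\text{for }n=5,\\
(\kappa-1)(\kappa^2-1)&\text{for }n\ge6.
\end{cases}$$
If $n\ne5$ and $\lambda$ exceeds this bound, then some tree is mimicked
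by a different tree.
\end{thm}

\begin{proof}
All three bounds are at least $\kappa^2-1$. If $\lambda<\kappa^2$, the
split at every internal edge is visible, and Lemma \ref{lem:edge}
recovers the result of \cite{AR06}. So assume $\lambda\ge\kappa^2$, in
which case sets of at most two taxa are small.

Let $n=4$. Root any tree at the vertex adjacent to a cherry, and let the
state there record the pattern on that cherry. The construction in Lemma
\ref{lem:free} allows arbitrary conditional distributions on the other
cherry. So every distribution arises from stochastic parameters on every
tree.

Let $n=5$. Each tree is determined by its tripartition $\tau$ with
blocks of sizes $1,2,2$, and its cone is $\sigma(\tau)$. These cones are
irreducible of the same dimension, so any containment between them is an
equality. By Lemma \ref{lem:sym}, they are either pairwise distinct or
all equal to $U_X$. The latter happens exactly when
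$\lambda\ge g(\kappa,\kappa^2,\kappa^2)$.

Let $n\ge6$ and $\lambda>(\kappa-1)(\kappa^2-1)$. Take any tree $T$ with
a clade of three leaves, and form $T'$ by resolving that clade
differently. Root $T'$ on the edge cutting off the clade. The top vertex
of the clade is low, so $T'$ mimics $T$ by Lemma \ref{lem:mimic}.

\smallskip

It remains to treat $n\ge6$ and
$\kappa^2\le\lambda\le(\kappa-1)(\kappa^2-1)$. Now the large sets are
those with at least three taxa. We suppose $V_T\subseteq V_{T'}$, and
show $T=T'$.

If $T'$ has a visible split, each of its tripartitions has a large
block, and is visible unless the other two blocks are single leaves.
Every internal edge of $T'$ has an end that is not adjacent to two
leaves. So by Theorem \ref{thm:class}, every split of $T'$ is a split of
$T$, and $T=T'$. This covers all $T'$ when $n\ge7$, since
$\lambda<\kappa^3$. When $n=6$ it covers the \emph{caterpillars}, the
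trees with a split into two sets of three.

In the remaining case $n=6$ and $T'$ has three cherries. By Lemma
\ref{lem:free} and \eqref{eq:dim},
$\dim\hV_{T'}\le\lambda(3\kappa^2-2)$. We compare this with a
caterpillar $T_0$. Let $\mathcal N$ be the closure of the image of
$\Psi$ for $|A|=2$ and $|B|=1$, so that $d=\kappa^2+\kappa-1$. Generic
elements of $\mathcal N$ have rank $\lambda$, and
$\dim\mathcal N\ge\lambda(d+\lambda-1)$ by Lemma \ref{lem:diff}.
Flattened along its central edge, $\hV_{T_0}$ contains $N_1^TN_2$ for
all $N_1,N_2\in\mathcal N$, as one sees by placing $G_1^TG_2$ on that
edge. A matrix of rank $\lambda$ determines such a factorization up to
$\GL_\lambda$. Hence
\begin{align*}
\dim\hV_{T_0}&\ge2\lambda(d+\lambda-1)-\lambda^2\\
&=\lambda(\lambda+2\kappa^2+2\kappa-4)>\lambda(3\kappa^2-2).
\end{align*}
It follows that $T$ is not a caterpillar, and also that
$\hV_{T'}\ne U_X$. So $T$ has three cherries, and $\hV_T=\hV_{T'}$
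because the dimensions agree. Lemmas \ref{lem:free} and \ref{lem:sym}
now give $T=T'$.
\end{proof}

\begin{rem}
For $n\ge7$ the identification is by explicit polynomials. The proof
shows that, for generic parameters, the true tree is the only one for
which the minors of Lemma \ref{lem:edge} vanish at all its visible
splits and the resultants of Lemma \ref{lem:slice} vanish at all its
visible tripartitions.

For $n=5$, inequality \eqref{eq:dim} gives
$g(\kappa,\kappa^2,\kappa^2)\ge\kappa^5/(2\kappa^2+\kappa-2)$, so for
DNA at least 30 hidden states are allowed. We do not evaluate this
generic rank, and for $n=5$ the failure asserted by the theorem concerns
complex parameters.
\end{rem}

The obstruction for $n\ge6$ comes from clades of three leaves. A tree
with no such clade tolerates more hidden states, even when $\kappa=2$,
and we can give the exact limit for each individual tree.

\begin{cor}\label{cor:single}
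Let $T$ be a tree on $n\ge10$ taxa. Put $j=2$ if $T$ has a clade of
three leaves, and $j=3$ otherwise. Then $T$ is generically identifiable
if $\lambda\le(\kappa-1)(\kappa^j-1)$. For all larger $\lambda$ it is
mimicked by a different tree.
\end{cor}

\begin{proof}
The case $j=2$ is contained in the proof of Theorem \ref{thm:main}. Let
$j=3$, and suppose $\lambda\le(\kappa-1)(\kappa^3-1)$ and
$V_T\subseteq V_{T'}$. Since
$\lambda<\kappa^4\le\kappa^{\lceil n/3\rceil}$, the proof of Theorem
\ref{thm:class} shows that $T$ arises from $T'$ by replacing subtrees at
low vertices. As $(\kappa-1)(\kappa^3-1)<(\kappa^2-1)^2$, a low vertex
has at most three leaves below it. These form a clade of $T$, so there
are only two, and $T=T'$.

For the converse, take a minimal clade of $T$ with more than two leaves.
It must consist of two cherries. Form $T'$ by resolving it instead into
one leaf and a clade of three, and root $T'$ on the edge cutting off
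these four leaves. If $\lambda>(\kappa-1)(\kappa^3-1)$, the top vertex
of the new subtree is low, and Lemma \ref{lem:mimic} applies.
\end{proof}

For the last pair of trees, Theorem \ref{thm:class}(i) shows that
$V_T\subsetneq V_{T'}$ when
$(\kappa-1)(\kappa^3-1)<\lambda\le(\kappa^2-1)^2$. So strict
containments between the varieties of binary trees do occur. We have not
classified them when $T'$ has no visible split.

\section{Identifiability of tree topology for covarion
models}\label{sec:cov}

A submodel might lie entirely within the exceptional set of Theorem
\ref{thm:main}, so it needs an argument of its own. As in \cite{AR06},
analyticity reduces this to finding special parameters at which the
invariants do not vanish.

We consider the \emph{scaled covarion model} of \cite{AR09}, with $m$
classes. Let $R$ be a reversible $\kappa\times\kappa$ rate matrix with
stationary distribution $\boldsymbol\pi$. Let $S$ be a reversible
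$m\times m$ rate matrix for changes of class, with positive stationary
distribution $\boldsymbol\rho$. Given class rates $r_1,\dots,r_m>0$ and
a switching rate $\nu>0$, set
$$Q=\diag(r_1,\dots,r_m)\otimes R+\nu\,S\otimes I.$$
The root distribution is $\boldsymbol\rho\otimes\boldsymbol\pi$, an edge
of length $t_e$ carries $\exp(t_eQ)$, and classes are summed out at the
leaves. This is a submodel of the $(\lambda,\kappa)$-state model with
$\lambda=m\kappa$. Its parameters range over a connected open set, and
\emph{generic} now means outside a proper analytic subvariety.

\medskip

Fix a real orthogonal $\kappa\times\kappa$ matrix $O$ with constant
first column and no zero entries. (A generic choice of the other columns
will do.) Let
$$\mathcal A=\{O\diag(1,\xi_2,\dots,\xi_\kappa)O^T:\xi_k\in\C\}.$$
This affine space consists of symmetric matrices with row sums 1. It
contains $I$ and the matrix with all entries $1/\kappa$. Since $O$ has
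no zero entries, any one row of a matrix in $\mathcal A$ can be
prescribed to be any vector with sum 1. We write $M(k)$ for the $k$th
row of $M$.

\begin{lem}\label{lem:cherry}
Suppose $m\le(\kappa-1)^2$, and let $H_j,M_j,M_j'\in\mathcal A$ be
generic, for $j\in[m]$. Then for every $i\in[\kappa]$, the $m$ matrices
$$y_{ij}=\sum_{k=1}^\kappa H_j(i,k)\,M_j(k)\otimes M_j'(k),
\qquad j\in[m],$$
avoid the variety $Y$ of $\kappa\times\kappa$ matrices of rank at most
one.
\end{lem}

\begin{proof}
The condition is open, so it suffices to find one example for each fixed
$i$. Take the $M_j$, $M_j'$ generic, and put
$$x_j=M_j(1)\otimes M_j'(1),\qquad
\tilde x_j=M_j(2)\otimes M_j'(2).$$
Up to scaling, the $x_j$ are generic points of $Y$. We need two facts.

First, no combination of the $x_j$ with $k\ge2$ non-zero coefficients
lies in $Y$. For $k<\kappa$ such a combination has rank $k$, and for
$k\ge\kappa$ Lemma \ref{lem:span} applies, since
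$\codim Y=(\kappa-1)^2\ge m$. (This is a case of the generalized
trisecant lemma; see \cite{CC02}.)

Second, for each $j$, the matrix $\tilde x_j$ and the $x_l$ with
$l\ne j$ are linearly independent modulo the tangent space to $Y$ at
$x_j$. Indeed, the quotient by this tangent space is
$$\bigl(\C^\kappa/\C M_j(1)\bigr)\otimes
\bigl(\C^\kappa/\C M_j'(1)\bigr),$$
of dimension $(\kappa-1)^2\ge m$. The image of $\tilde x_j$ is non-zero
because $M_j$ and $M_j'$ are invertible, and the other $x_l$ are generic
points of a spanning set.

Now let $H_j(i)=(e_1+\epsilon e_2)/(1+\epsilon)$, so that $y_{ij}$ is
proportional to $x_j+\epsilon\tilde x_j$. Suppose that for a sequence of
non-zero $\epsilon\to0$ there were unit vectors $c$ with
$$y=\sum_j c_j(x_j+\epsilon\tilde x_j)\in Y.$$
Pass to a subsequence on which $c$ converges. By the first fact the
limit has only one non-zero entry, say the first. After rescaling,
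$c_1=1$ and $\eta=\|(\epsilon,c_2,\dots,c_m)\|\to0$. Along a further
subsequence, $(y-x_1)/\eta$ converges to a non-trivial combination of
$\tilde x_1,x_2,\dots,x_m$. This limit is tangent to $Y$ at $x_1$,
contradicting the second fact. So every sufficiently small
$\epsilon\ne0$ gives an example.
\end{proof}

\begin{thm}\label{thm:cov}
Suppose $n\ge7$ and $m\le(\kappa-1)^2$. For generic parameters of the
$m$-class scaled covarion model on $T$, the distribution arises from no
$(m\kappa,\kappa)$-state model on any other tree. This remains true if
$S$, $\boldsymbol\rho$ and the $r_j$ are held fixed, provided the $r_j$
are linearly independent over $\Q$.
\end{thm}

\begin{proof}
Fix $S$, $\boldsymbol\rho$ and such $r_j$, and suppose that all the
resulting distributions on $T$ lie in $V_{T'}$. By analyticity, both
claims follow if we show that $T'=T$.

Choose real $\mu_2,\dots,\mu_\kappa$ near $-1$ and linearly independent
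over the field $\Q(r_1,\dots,r_m)$. Then
$R=O\diag(0,\mu_2,\dots,\mu_\kappa)O^T$ is a symmetric rate matrix with
positive off-diagonal entries. By continuity we may also put $\nu=0$.
The distribution is then a mixture, with weights $\boldsymbol\rho$, of
$m$ processes on $\kappa$ states, and it is polynomial in the quantities
$\exp(r_j\mu_kt_e)$. These are algebraically independent functions of
the edge lengths, since the $r_j\mu_k$ are linearly independent over
$\Q$. Hence $V_{T'}$ contains every such mixture on $T$ with uniform
root distributions and \emph{arbitrary} matrices from $\mathcal A$,
chosen separately for each edge and class.

We claim that if $T'$ induces a caterpillar on six taxa, then $T$
induces the same tree on them. Every mixture of the kind just described
on the tree induced by $T$ is a marginal of one on $T$. It therefore
lies in $\sigma(\tau)$ for each tripartition $\tau$ of the tree induced
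by $T'$. This is all we use, so in proving the claim we may assume
$n=6$. Let $K|K'$ be the central split of $T'$, with $K=\{a,b,c\}$ and
$K'=\{a',b',c'\}$.

\smallskip

Suppose first that $K|K'$ is not a split of $T$. We adapt the proof of
\cite[Lemma 4.1]{RS12}. Choose an edge of $T$ each of whose sides meets
both $K$ and $K'$. In class 1, give this edge the matrix with entries
$1/\kappa$, and give all other edges $I$. The $K|K'$ flattening for this
class has $\kappa^2$ non-zero entries, in distinct rows and columns. Its
column space in $U_{\{a,b\}}\otimes U_{\{c\}}$ has the form
$\bigoplus_iL_i\otimes e_i$, with $\dim L_i=\kappa$.

In each class $j\ge2$, put generic matrices from $\mathcal A$ on the
pendant edges to $a,b,a',b'$, and $I$ elsewhere. This flattening has
rank $\kappa$, and its column space is spanned by vectors
$x_{ij}\otimes e_i$, $i\in[\kappa]$. For fixed $i$ the $x_{ij}$ are, up
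to scaling, generic rank-one matrices in $U_{\{a,b\}}$. Since
$\kappa+m-1\le\kappa^2$, they are independent modulo $L_i$. Thus the sum
of the $m$ column spaces is direct, and by symmetry so is the sum of the
row spaces. The flattening of the mixture then has rank
$\kappa^2+(m-1)\kappa>\lambda$, a contradiction.

So $K|K'$ is a split of $T$, and we may suppose the cherries of $T$ are
$\{a,b\}$ and $\{a',b'\}$. If $T'\ne T$, then by symmetry we may assume
that $\{a\}|\{b,c\}|K'$ is a tripartition of $T'$. In every class put
$I$ on the central edge and on the pendant edges to $c$ and $c'$, and
put generic matrices from $\mathcal A$ elsewhere. The mixture is
$$P=\frac1\kappa\sum_{i,j}\rho_j\,
(y_{ij}\otimes e_i)\otimes(y_{ij}'\otimes e_i),$$
with $y_{ij}\in U_{\{a,b\}}$ and $y_{ij}'\in U_{\{a',b'\}}$ as in Lemma
\ref{lem:cherry}. The $\lambda$ tensors $y_{ij}\otimes e_i$ are
independent, as are the $y_{ij}'\otimes e_i$. So the slices of $P$
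indexed by patterns on $K'$ span the $\lambda$-dimensional space $W$
with basis $y_{ij}\otimes e_i$.

By Lemma \ref{lem:slice}, $W$ contains a non-zero $\alpha\otimes\beta$
with $\alpha\in U_{\{a\}}$ and $\beta\in U_{\{b,c\}}$. Write
$\beta=\sum\beta_i\otimes e_i$, and pick $i$ with $\beta_i\ne0$. Then
$\alpha\otimes\beta_i$ is a rank-one combination of
$y_{i1},\dots,y_{im}$, contrary to Lemma \ref{lem:cherry}. This proves
the claim.

\smallskip

Finally, restrict both trees to any seven taxa. If $T'$ has two
cherries, all its six-leaf subtrees are caterpillars, so the two trees
agree on all quartets. Otherwise $T'$ has a tripartition
$\{a,b\}|\{c,d\}|C$ with $|C|=3$, and deleting any one of $a,b,c,d$
leaves a caterpillar. The trees then agree on every quartet except
possibly $\{a,b,c,d\}$. But for $x\in C$ the tree $T$ induces $ab|cx$
and $ab|dx$, and these force $ab|cd$. So the original trees agree on all
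quartets, and $T=T'$ \cite{SS03}.
\end{proof}

The theorem allows 9 classes for DNA and 361 for proteins, where
\cite{AR06} allows 3 and 19.

\begin{rem}
In Galtier's model \cite{Gal01}, the rates $r_1<\dots<r_m$ come from
cutting a gamma distribution with shape $\alpha$ into $m$ equally
probable classes. The quantiles $q(u)$ of this distribution satisfy
$q(u)^\alpha\to u$ as $\alpha\to0$, so each ratio $r_j/r_{j+1}$ tends to
0. The $r_j$ are thus linearly independent analytic functions of
$\alpha$, and their values are linearly independent over $\Q$ for all
but countably many $\alpha$. Theorem \ref{thm:cov} therefore applies to
this model too.
\end{rem}

By \cite[Theorem 1]{AR09}, on a known tree with $n\ge7$ leaves the
numerical parameters of the scaled covarion model with $m\le\kappa$
classes are generically identifiable, up to permutation of the classes
and a normalization of $Q$. Since $\kappa\le(\kappa-1)^2$ for
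$\kappa\ge3$, we can remove the assumption that the tree is known.

\begin{cor}
Suppose $\kappa\ge3$ and $n\ge7$. For the scaled covarion model with
$\kappa$ classes, the tree, the normalized rate matrix $Q$ and the edge
lengths are generically identifiable, up to permutation of the classes.
In particular, this holds for four classes on DNA.
\end{cor}

For $\kappa=2$, Theorem \ref{thm:main} shows that four hidden states are
already too many in the general model. The two-class binary covarion
model, also asked about in \cite{AR06}, is therefore not settled by our
methods.

\end{document}
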